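# Linear Tests in Mixed Linear and Nonlinear Additive Noise Models: Calibration, Soundness and Extra Orientations

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher's z test is routinely used for causal discovery on data in which some mechanisms are nonlinear, and its errors are put down to misspecification. We determine exactly what the test does in Gaussian additive noise models with both linear and nonlinear mechanisms. The answer is an explicit mixed graph, which we call the shadow of the causal graph. If two variables are separated in the shadow, their linear regression residuals are independent, and the test has its nominal asymptotic level whatever the mechanisms. Otherwise, for generic mechanisms, it rejects with probability tending to one. The shadow has the same ancestral relations as the causal graph. It follows that FCI with the misspecified test is generically sound, although PC is not. The errors of the test even carry causal information. On a chain with randomly placed nonlinear mechanisms, a perfect independence test orients no edge, whereas partial correlations leave at most five edges unoriented on average, at any length. We also find the sample size at which weak nonlinearity breaks the test, and the average causal effects that linear methods estimate consistently.

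**Keywords:** Causal Discovery; Additive Noise Models; Partial Correlation; Misspecification; Mixed Graphs

## 1. Introduction

Constraint-based algorithms learn a causal directed acyclic graph (DAG) from conditional independence tests. Nonparametric tests are expensive, so a test for zero partial correlation is often used instead. This substitution is justified when every mechanism is linear.

Liu et al. (2024) study a more realistic model, in which the noise is additive and Gaussian and each mechanism may be linear or nonlinear. They use the Jacobian of the score function to orient edges beyond the Markov equivalence class. Their baselines include the PC algorithm with a kernel test and with Fisher's z test. Only the first is justified for their data, yet the two perform similarly. On sparse graphs with ten nodes, both have mean structural Hamming distance 13.80, at running times of 227 and 0.05 seconds.

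This raises the question of what a linear test actually learns from a mixed model. Some conditional independences produce a zero partial correlation and others do not. There is no evident reason for the surviving ones to be described by a graph, for the test to be calibrated on them, or for the resulting orientations to be true. We prove that all three hold for generic mechanisms.

- **An exact criterion for the test.** Separation in the shadow makes the two regression residuals independent, so Fisher's z is calibrated. In all other cases the partial correlation is generically nonzero. If the nonlinearities have size $\varepsilon$, a spurious partial correlation has order $\varepsilon^{2\kappa}$, where $\kappa$ is a distance in the shadow.
- **Soundness and extra orientations.** Every arrowhead and tail found by FCI with partial correlations is generically correct. Some of these marks cannot be obtained from conditional independence at all. We also characterize the labelled DAGs on which PC with this test is consistent.
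- **A causal meaning for the linear fit.** Total effects in the shadow equal the average causal effects of the nonlinear model. A rational formula in the covariances computes an average effect if and only if it computes the corresponding total effect in the shadow.

## 2. Related Work

The guarantees for PC and FCI assume that the test detects exactly the separations of the underlying graph (Spirtes et al., 2000; Zhang, 2008). Averin et al. (2026) discuss this assumption for tests of restricted features. Consistency of PC with correlation tests is known for Gaussian models (Kalisch and Bühlmann, 2007) and, using ranks, for Gaussian copulas (Harris and Drton, 2013). We study a model in which the assumption fails.

**Causal discovery with mixed mechanisms.** Nonlinear additive noise models are identifiable under mild conditions (Peters et al., 2014). Rothenhäusler et al. (2018) characterize distribution equivalence for partially linear additive models with Gaussian noise. Algorithms based on the score function are given by Rolland et al. (2022), Liu et al. (2024) and Montagna et al. (2025). All of these obtain directions from nonlinear features of the distribution.

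**Covariance constraints under nonlinearity.** Baba et al. (2004) relate partial to conditional correlation through linearity of conditional expectations. The closest work to ours is Spirtes (2013). He shows that the rank bounds given by trek separation (Sullivant et al., 2010), including vanishing partial correlations, survive when the equations below the separating vertices are linear. His theorem allows arbitrary errors and some cycles, but does not decide the remaining cases or the null distribution of the test. For acyclic models with additive Gaussian noise, we decide both for every placement of the nonlinear mechanisms.

**Gaussian linearization.** Splitting a function of Gaussian variables into a linear part and an uncorrelated remainder is classical (Bussgang, 1952; Stein, 1972). So is the fact that regression on a Gaussian shock estimates an average derivative (Yitzhaki, 1996; Kolesár and Plagborg-Møller, 2024). The form of Theorem 1 was suggested by the equations of Wyld (1961) in turbulence theory, where nonlinearity corrects both a linear response and a forcing covariance. Our contribution is to locate these corrections in the graph, prove that they vary freely, and derive the statistical consequences.

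Section 3 fixes the model, Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

## 3. Preliminaries

Let $\mathcal G$ be a DAG on $V=\{1,\dots,d\}$, numbered in topological order, with parent sets $\mathrm{PA}_k$. For $U\subseteq V$, the set $\mathrm{AN}(U)$ consists of $U$ and all its ancestors.

**Model definition.** Each node has a set $P_k\subseteq \mathrm{PA}_k$ of *nonlinear parents*, and

$$X_k=\sum_{p\in \mathrm{PA}_k\setminus P_k} b_{kp}X_p+g_k(X_{P_k})+N_k . \tag{1}$$

Here $N\sim\mathcal N(0,D)$ with $D=\mathrm{diag}(\sigma_k^2)\succ0$, and each $g_k$ is measurable with at most polynomial growth. Node $k$ is *linear* if $P_k=\emptyset$, in which case $g_k=0$, and *nonlinear* otherwise. The setting of Liu et al. (2024) is the *nodewise* case, where each $P_k$ is $\emptyset$ or $\mathrm{PA}_k$. A mechanism is *additive* if it is a sum of univariate functions.

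Put $\Sigma=\mathrm{Cov}(X)$, which is positive definite. The *average effect* $T_{ji}$ is the derivative of $\mathbb E X_j$ at $t=0$ when a constant $t$ is added to the equation of $X_i$. Differentiating the Gaussian density gives

$$T=\mathrm{Cov}(X,N)D^{-1}. \tag{2}$$

**Generic models.** Let $\mathcal B$ be the Banach space of tuples $g=(g_k)$, indexed by the nonlinear nodes, of continuous functions with $g_k(x)=o(|x|)$ at infinity. Its norm is $\max_k\sup_x |g_k(x)|/(1+|x|)$. A statement holds *in a generic model* if it holds almost surely whenever:

1. $(b,\sigma)$ has a Lebesgue density and is independent of $g$;
2. $g=\sum_n\xi_n\psi_n$ converges in probability in $\mathcal B$, where the $\xi_n$ are independent real variables with densities;
3. the $\psi_n\in\mathcal B$ are bounded, and their closed span contains all additive tuples with bounded continuous summands.

This covers the usual benchmark of independent Gaussian processes with RBF kernel, one for each nonlinear node or edge (Bühlmann et al., 2014; Rolland et al., 2022). Their paths lie in $\mathcal B$, and they expand in an orthonormal basis of the reproducing kernel Hilbert space (van der Vaart and van Zanten, 2008). That space consists of bounded functions and is uniformly dense in $C_0$ (Sriperumbudur et al., 2011).

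**Mixed graphs.** We use graphs with directed and bidirected edges and no directed cycle. Let $i,j\notin S$ be distinct. A walk from $i$ to $j$ is *connecting given $S$* if all its colliders are in $S$ and all its non-colliders are outside $S$. If there is no such walk, $S$ *m-separates* $i$ and $j$. This is equivalent to the usual definition by paths, and in a DAG it is d-separation.

A *district* is a connected component of the bidirected part, possibly a single vertex. We use the following criterion of Richardson (2003).

> **Augmentation criterion.** Restrict the graph to $\mathrm{AN}(\{i,j\}\cup S)$, and turn each district together with its parents into an undirected clique. Then $S$ m-separates $i$ and $j$ if and only if it separates them in this undirected graph.

**The test.** Let $e_i,e_j$ be the residuals of the population least squares regressions of $X_i,X_j$ on $X_S$ and a constant. Their correlation is $\rho_{ij\cdot S}$. From $n$ independent observations, Fisher's statistic is

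$$z_n=\sqrt{n-|S|-3}\;\operatorname{artanh}\hat\rho_{ij\cdot S}.$$

## 4. Causal discovery via partial correlations

We first construct the graph that partial correlations describe. We then use it to analyse the test, the orientation of edges, and the estimation of effects.

### 4.1. Identifying the Shadow Graph

**Definition 1 (Shadow).** For each node $k$, let

$$Q_k=P_k\cup\bigcup_{l\in \mathrm{AN}(P_k)}P_l .$$

The *shadow* $\mathcal G^\flat$ consists of $\mathcal G$ and the following *added edges*:

(i) $p\to k$ for each $p\in Q_k\setminus \mathrm{PA}_k$;

(ii) $k\leftrightarrow l$ whenever $k\ne l$ and $\mathrm{AN}(P_k)\cap \mathrm{AN}(P_l)\neq\emptyset$.

In the nodewise case, a nonlinear node inherits the parents of its nonlinear ancestors, and two nonlinear nodes with a common ancestor appear confounded. Since $Q_k\subseteq\mathrm{AN}(P_k)$, the shadow has the same ancestral relations as $\mathcal G$.

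Let $\Theta$ be the parameter space of the linear model on $\mathcal G^\flat$. It consists of the pairs $\theta=(B,\Omega)$ with $\Omega\succ0$, where $B_{kp}=0$ unless $p\to k$, and $\Omega_{kl}=0$ unless $k=l$ or $k\leftrightarrow l$. Write

$$\Sigma(\theta)=(I-B)^{-1}\Omega(I-B)^{-\top}.$$

**Theorem 1 (Exact linearization).** *For every model (1), the pair*

$$\theta=(B,\Omega)=(I-T^{-1},\;T^{-1}\Sigma T^{-\top})$$

*belongs to $\Theta$. Thus $\Sigma=\Sigma(\theta)$, and the total effects $(I-B)^{-1}$ of this linear model are the average effects of (1).*

**Theorem 2 (No further equality constraints).**

*(i) The pairs $\theta$ produced by additive polynomial mechanisms contain a nonempty open subset of $\Theta$.*

*(ii) If $F$ is a nonzero polynomial on $\Theta$, then $F(\theta)\ne0$ in a generic model.*

The proofs are in Appendices A and B. Theorem 1 is exact for nonlinearities of any size. Theorem 2 shows that the parameters of the added edges vary independently of each other and of the original parameters. Its proof assigns private Hermite degrees to each interacting pair of nonlinear edges.

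### 4.2. Validity of Fisher's z Test

For non-Gaussian data, $\rho_{ij\cdot S}=0$ does not make the test valid. The limiting variance of $z_n$ is $\mathbb E[e_i^2e_j^2]/(\mathbb Ee_i^2\,\mathbb Ee_j^2)$, which can be far from one. The next theorem shows that this never happens at a zero implied by the labelled graph.

**Theorem 3 (Dichotomy).**

*(i) If $S$ m-separates $i$ and $j$ in $\mathcal G^\flat$, then in every model (1) the residuals $e_i$ and $e_j$ are independent, and $z_n\Rightarrow\mathcal N(0,1)$.*

*(ii) Otherwise, in a generic model, $\rho_{ij\cdot S}\neq0$ and $|z_n|\to\infty$ in probability.*

Appendix C contains the proof. Part (i) needs more than the covariance identity of Theorem 1, because uncorrelated errors of the shadow model can be dependent.

Suppose now that $S$ d-separates $i$ and $j$ in $\mathcal G$ but does not m-separate them in $\mathcal G^\flat$. The test then generically rejects a true independence. Let $\kappa\ge1$ be the least number of added edges, counted with multiplicity, on a connecting walk. Consider

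$$X=\Lambda X+\varepsilon h(X)+N, \tag{3}$$

where $\Lambda$ is supported on $\mathcal G$, and $h_k$ is a $C^1$ function of $X_{P_k}$ with polynomially bounded gradient ($h_k=0$ for linear nodes).

**Theorem 4 (Weak nonlinearity).** *Let $\varepsilon=\varepsilon_n\to0$.*

*(i) We have $\rho_{ij\cdot S}=O(\varepsilon^{2\kappa})$. If $n\varepsilon^{4\kappa}\to0$, then $z_n\Rightarrow\mathcal N(0,1)$.*

*(ii) Let $h$ range over additive polynomials of a fixed, sufficiently large degree. For almost every $(\Lambda,D,h)$, the ratio $\rho_{ij\cdot S}/\varepsilon^{2\kappa}$ has a nonzero limit, and $|z_n|\to\infty$ in probability if $n\varepsilon^{4\kappa}\to\infty$.*

See Appendix D for the proof. Regression on a known nonlinear term detects it once $n\gg\varepsilon^{-2}$, while Fisher's z stays valid at least for $n\ll\varepsilon^{-4}$. Data can therefore be visibly nonlinear while the linear test still has its nominal level.

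### 4.3. Edge Orientation from Partial Correlations

We state the results for exact partial correlations. They carry over to samples with probability tending to one if the test rejects when $|z_n|>c_n$, where $c_n\to\infty$ and $c_n=o(\sqrt n)$.

**Theorem 5 (FCI and PC).** *In a generic model the following hold.*

*(i) Run FCI with partial correlations on any subset of the variables. If an output edge between $i$ and $j$ has an arrowhead at $j$, then $j$ is not an ancestor of $i$ in $\mathcal G$. If it has a tail at $j$, then $j$ is an ancestor of $i$ in $\mathcal G$.*

*(ii) In the fully observed nodewise case, PC with partial correlations returns the Markov equivalence class of $\mathcal G$ if and only if*

$$\{l\}\cup\mathrm{PA}_l\subseteq\mathrm{PA}_k\quad\text{for all nonlinear } l<k \text{ with }\mathrm{AN}(l)\cap\mathrm{AN}(k)\ne\emptyset. \tag{4}$$

Thus one generic nonlinear mechanism never misleads PC, but two can. FCI remains sound with any number of them, although its bidirected edges may then reflect nonlinearity instead of a hidden cause.

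The added edges also create colliders that $\mathcal G$ does not have, and these reveal true directions.

**Theorem 6 (Beyond the Markov equivalence class).** *In a generic model the following hold.*

*(i) If $\rho_{ij\cdot S}=0$ and $\rho_{ij\cdot S\cup\{k\}}\neq0$, then $k\notin\mathrm{AN}(\{i,j\}\cup S)$. Hence every edge of $\mathcal G$ between $k$ and $\{i,j\}\cup S$ points into $k$.*

*(ii) Let $j\to k$ be an edge with $j$ linear. Suppose some $i\in Q_k\setminus\{j\}$ is neither a parent nor a descendant of $j$. Then (i) orients this edge, with $S=\mathrm{PA}_j$.*

*(iii) Let $\mathcal G$ be a tree directed away from its root, with each other node made nonlinear independently with probability $1/2$. Start from its Markov equivalence class, in which no edge is oriented. Apply (i) with $|S|=1$, and propagate using the absence of V-structures. The edge into a node of depth $h$ remains unoriented with probability at most*

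$$(h^2+h+2)\,2^{-h-1}.$$

*On a chain of any length, the expected number of unoriented edges is at most five.*

Appendix E proves both theorems. The rule in (i) is familiar for conditional independence (Claassen and Heskes, 2011). What is new is that it stays sound for a misspecified test, and that it then applies where the correct test gives no information. Given the equivalence class, these orientations need only the sample covariance matrix.

### 4.4. Estimation of Average Effects

**Theorem 7.** *Fix the labelled DAG and distinct nodes $i,j$.*

*(i) Let $\varphi$ be a rational function of the covariances of any observed subset, whose denominator is not identically zero on $\Theta$. Then $\varphi=T_{ji}$ in all models (1) if and only if $\varphi=((I-B)^{-1})_{ji}$ on $\Theta$, in both cases wherever $\varphi$ is defined.*

*(ii) In the fully observed nodewise case, $T_{ji}$ fails to be a function of $\Sigma$ exactly when $i$ is nonlinear and has a nonlinear child in $\mathrm{AN}(j)$.*

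Appendix F gives the proof. A regression adjustment or instrumental variable formula can therefore be checked for nonlinear data by applying the linear theory to the shadow.

## 5. Examples

The following examples are exact calculations. We report no simulations.

**An edge oriented by misspecification.** With standard normal noise, let

$$X_1=N_1,\quad X_2=X_1+X_1^2+N_2,\quad X_3=X_2+N_3,\quad X_4=X_3^2+N_4 .$$

The shadow adds $1\to4$ and $2\leftrightarrow4$. Given $X_2$, the partial covariances of the pairs $(1,3)$, $(1,4)$ and $(3,4)$ are $0$, $1/2$ and $2$. Hence $\rho_{13\cdot2}=0\ne\rho_{13\cdot24}$, although $X_1\perp\!\!\!\perp X_3\mid X_2,X_4$. The false rejection yields the true direction $3\to4$.

**A false cause reported by PC.** In $a\to k\leftarrow c\to l$, with $k,l$ nonlinear, the shadow adds $k\leftrightarrow l$. Generically, PC keeps the edge between $k$ and $l$, and reports $l\to k$ because $a$ and $l$ are uncorrelated. FCI concludes only that $k$ does not cause $l$.

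**The example of Liu et al. (2024).** In their Figure 1, the nonlinear edges are $1\to2$ and $2\to5$. The shadow adds $1\to5$ and $2\leftrightarrow5$. For generic mechanisms on that graph, the linear test therefore cannot separate nodes 1 and 5.

**Validity without a linear regression.** Take $i\leftarrow a\to s\leftarrow t\to j$, with only $i,j$ nonlinear, and $S=\{s,t\}$. The shadow equals $\mathcal G$, so the test is calibrated. In general, neither $\mathbb E[X_i\mid X_S]$ nor $\mathbb E[X_j\mid X_S]$ is linear.

**An accidental zero.** Let $X_i=X_s^2+N_i$ and $X_j=X_s^3+N_j$, with $X_s,N_i,N_j$ independent standard normals. Then $\rho_{ij\cdot s}=0$ by symmetry, although $i\leftrightarrow j$ in the shadow. The limiting variance of $z_n$ is $381/21\approx18$. So conditional independence and zero partial correlation together do not imply calibration.

## 6. Conclusion

In mixed linear and nonlinear models with Gaussian noise, Fisher's z test generically acts as a correctly calibrated test of separation in the shadow graph. That graph preserves the ancestral relations and average effects of the true model, and it can expose directions that conditional independence does not.

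Theorem 1, Theorem 3(i) and the validity of effect formulas hold for all mechanisms. The soundness and orientation results need genericity, which we have not proved for link functions drawn from a short fixed list, as in the simulations of Liu et al. (2024). Our statements are asymptotic at fixed $d$, and the partial correlations behind the extra orientations may be small. Finally, Theorem 2 determines the equality constraints on the covariance matrix but leaves the inequality constraints open.

## Appendix A. Proof of Theorem 1

Let $L$ be the matrix of the weights $b_{kp}$, and put $Z=(I-L)^{-1}N$. Then

$$X=Z+(I-L)^{-1}g(X),$$

and the $(q,l)$ entry of $(I-L)^{-1}$ vanishes unless $l\in\mathrm{AN}(q)$.

Let $\Pi$ be the orthogonal projection in $L^2$ onto the span of $N_1,\dots,N_d$. If $Y\in L^2$ is a function of $Z_Q$, then $\Pi Y\in\operatorname{span}Z_Q$. Indeed, a linear form in $N$ that is orthogonal to $Z_Q$ is centered and independent of $Y$.

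**Lemma 1.** *The vector $X_{Q_k}$ is a function of $Z_{Q_k}$, and $\operatorname{span}\Pi X_{Q_k}=\operatorname{span}Z_{Q_k}$.*

*Proof.* Let $q\in Q_k$ and $l\in\mathrm{AN}(q)$. Then $l\in\mathrm{AN}(P_k)$, so $P_l\subseteq Q_k$, and every element of $P_l$ is smaller than $q$. Thus $X_q-Z_q$ is a function of the $X_p$ with $p\in Q_k$ and $p<q$. By induction on $q$, it is a function of the corresponding $Z_p$, and so $\Pi X_q-Z_q$ lies in their span. Hence $\Pi X_{Q_k}$ is a unitriangular transform of $Z_{Q_k}$. ∎

By the lemma, there are coefficients with $\Pi g_k(X_{P_k})=\sum_{q\in Q_k}\beta_{kq}\Pi X_q$. Let $R_k$ be $g_k(X_{P_k})-\sum_q\beta_{kq}X_q$ minus its mean, and put $B=L+\beta$. Then

$$(I-B)(X-\mathbb EX)=N+R,\qquad \Pi R=0,\qquad R_k\text{ is a function of }Z_{Q_k}. \tag{5}$$

The matrix $B$ is supported on the directed edges of $\mathcal G^\flat$. Taking covariances with $N$ in (5) and using (2) gives $(I-B)T=I$. Therefore

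$$\Omega=\mathrm{Cov}(N+R)=D+\mathrm{Cov}(R)\succ0.$$

Since $R_k$ depends only on $N_{\mathrm{AN}(P_k)}$, distinct $R_k,R_l$ are independent unless $k\leftrightarrow l$. ∎

## Appendix B. Proof of Theorem 2

Call a coordinate of $\theta$ *added* if it belongs to an added edge. The other coordinates are *original*. They are the $B_{kp}$ with $p\in\mathrm{PA}_k$ and the diagonal of $\Omega$.

### B.1. A second-order expansion

In model (3), put $A=(I-\Lambda)^{-1}$, $M_{kq}=\partial_qh_k(X)$ and $\bar M=\mathbb EM$. All moments of $X$ and $M$ are bounded for $|\varepsilon|\le1$. Gaussian integration by parts in (2) gives

$$T=\mathbb E(I-\Lambda-\varepsilon M)^{-1}=A+\varepsilon A\bar MA+\varepsilon^2A\,\mathbb E[MAM]\,A+O(\varepsilon^3),$$

where the Neumann series is finite by triangularity. Inverting,

$$B=\Lambda+\varepsilon\bar M+\varepsilon^2\,\mathbb E[(M-\bar M)A(M-\bar M)]+O(\varepsilon^3). \tag{6}$$

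By (3) and (5), $R$ is the centered version of $\varepsilon h(X)-(B-\Lambda)X$. Hence

$$\Omega=D+\varepsilon^2\,\mathrm{Cov}\big(h(X)-\bar MX\big)+O(\varepsilon^3). \tag{7}$$

The matrix $\bar M$ depends on $\varepsilon$, but it is always supported on $\mathcal G$. So the added coordinates are $O(\varepsilon^2)$, and the original coordinates are $(\Lambda,D)+O(\varepsilon)$.

Suppose $h$ is a polynomial. Then $\theta$ is a polynomial in $\Lambda,D,\varepsilon$ and the coefficients of $h$. Its added coordinates are $\varepsilon^2\nu(\Lambda,D,h)+O(\varepsilon^3)$, where $\nu$ is obtained by replacing $X$ with $Y=AN$ in the second-order terms of (6) and (7).

### B.2. Part (i)

Let $\Lambda^0$ have weight one on every edge of $\mathcal G$, and take $D=I$. Write $s_p$ for the standard deviation of $Y_p$, and $\gamma_{pq}$ for the correlation of $Y_p$ and $Y_q$. Then $A_{ql}>0$ exactly when $l\in\mathrm{AN}(q)$, and $\gamma_{pq}>0$ exactly when $\mathrm{AN}(p)\cap\mathrm{AN}(q)\ne\emptyset$.

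The Hermite polynomials satisfy $\mathrm{He}_m'=m\,\mathrm{He}_{m-1}$ and

$$\mathbb E\big[\mathrm{He}_m(Y_p/s_p)\,\mathrm{He}_{m'}(Y_q/s_q)\big]=\mathbf 1_{m=m'}\;m!\,\gamma_{pq}^m .$$

Consider every quadruple $(p,l,q,k)$ with $l<k$, $p\in P_l$, $q\in P_k$ and $\gamma_{pq}>0$. Give it two distinct degrees $m\ge2$ that no other quadruple uses. For each of them, add

$$\mathrm{He}_m(x_p/s_p)\ \text{ to }h_l,\qquad t_m\,\mathrm{He}_m(x_q/s_q)\ \text{ to }h_k .$$

This defines a family $h^t$ of additive polynomials, with free coefficients $t=(t_m)$.

At $(\Lambda^0,I)$ and $\varepsilon=0$ we have $\bar M=0$, and terms of different degrees do not interact in (6) or (7). Within one degree, $A_{pl}=A_{qk}=A_{pk}=0$ by the topological order. Apart from the diagonal of $\Omega$, degree $m$ therefore contributes only to the pair $(\Omega_{kl},B_{kp})$. Its contribution is

$$t_m\,m!\,\gamma_{pq}^{m-1}\left(\gamma_{pq},\ \frac{mA_{ql}}{s_ps_q}\right).$$

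If $A_{ql}=0$, this spans the $\Omega_{kl}$ direction. If $A_{ql}>0$, the two degrees give linearly independent vectors, which span both directions.

By Definition 1, every bidirected edge arises from some quadruple, and every added directed edge arises from a quadruple with $A_{ql}>0$. Thus $t\mapsto\nu(\Lambda^0,I,h^t)$ is linear and onto the space of added coordinates.

The map

$$\Phi_\varepsilon(\Lambda,D,t)=(\text{original coordinates},\ \varepsilon^{-2}\cdot\text{added coordinates})$$

extends polynomially to $\Phi_0=(\Lambda,D,\nu)$. The derivative of $\Phi_0$ at $(\Lambda^0,I,0)$ is surjective, so the same holds for $\Phi_\varepsilon$ with small $\varepsilon\neq0$. Its image then contains an open set, and rescaling the added coordinates proves (i). ∎

### B.3. Part (ii)

For fixed $\sigma$, the pair $\theta$ is a polynomial function of the moments $\mathbb EX_i$, $\mathbb E[X_iX_j]$ and $\mathbb E[X_jN_i]$.

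**Step 1: a bounded witness.** By (i), $F(\theta)\ne0$ for some additive polynomial model. Multiply each univariate summand of $g$ by a continuous, compactly supported cutoff with values in $[0,1]$ that equals one on $[-a,a]$. As $a\to\infty$, the solution $X$ converges for every value of $N$, and it is dominated by a fixed polynomial in $|N|$. So the moments converge. Hence $F\ne0$ at some $(b^0,\sigma^0,g^0)$, where $g^0$ is additive with bounded continuous summands.

**Step 2: the linear parameters.** For $g=g^0$, the density of $X$ is

$$\prod_k(2\pi\sigma_k^2)^{-1/2}\exp\left(-\frac{((I-L)x-g^0(x))_k^2}{2\sigma_k^2}\right).$$

On a small complex neighbourhood of any real $(b,\sigma)$, its modulus is at most $Ce^{-c|x|^2}$. The moments are therefore real analytic in $(b,\sigma)$, and $F(\theta(b,\sigma,g^0))\neq0$ for almost every $(b,\sigma)$. Fix such a value, and put $f(g)=F(\theta(b,\sigma,g))$.

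**Step 3: regularity in $g$.** Along a convergent sequence in $\mathcal B$, the solutions converge pointwise in $N$ and satisfy $|X|\le C(1+|N|)$. Thus $f$ is continuous.

For $h=\sum_{n\le m}w_n\psi_n$, the likelihood ratio of the model $g+h$ to the model $g$ is

$$\exp\sum_k\sigma_k^{-2}\Big(h_k(X)N_k-\tfrac12h_k(X)^2\Big),$$

and the noise of the new model is $N-h(X)$. Since the $\psi_n$ are bounded, this ratio has modulus at most $e^{C(1+|N|)}$ for $w$ in a bounded subset of $\mathbb C^m$. Hence $w\mapsto f(g+\sum_{n\le m}w_n\psi_n)$ is real analytic on $\mathbb R^m$.

**Step 4: the random series.** By continuity and the span assumption, some finite combination $g^*$ of the $\psi_n$ has $f(g^*)\ne0$. Take $m$ large enough to include its terms, and put $\tau_m=\sum_{n>m}\xi_n\psi_n$.

Condition on $\tau_m$. If $f(g^*+\tau_m)\ne0$, then $w\mapsto f(\tau_m+\sum_{n\le m}w_n\psi_n)$ is a nonzero analytic function. Its zero set is Lebesgue null, so $(\xi_1,\dots,\xi_m)$ avoids it almost surely. Therefore

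$$\Pr[f(g)=0]\le\Pr[f(g^*+\tau_m)=0].$$

The right side tends to zero, because $\tau_m\to0$ in probability and $f$ is continuous. ∎

## Appendix C. Proof of Theorem 3

### C.1. Part (i)

Restricting (1) to an ancestral set restricts $\mathcal G^\flat$, $B$ and $\Omega$ to that set. We may thus assume that $V=\mathrm{AN}(\{i,j\}\cup S)$. Write $\bar X=X-\mathbb EX$.

By the augmentation criterion, $U=V\setminus S$ splits into $U_1\ni i$ and $U_2\ni j$ so that no district, taken together with its shadow parents, meets both parts. Let $I_a$ be the union of the districts that, together with their parents, meet $U_a$. Then $I_1\cap I_2=\emptyset$.

Put $K=\Sigma^{-1}=(I-B)^\top\Omega^{-1}(I-B)$. Since $\Omega^{-1}$ is block diagonal over districts, $K_{U_1U_2}=0$. The residual vector of $X_U$ on $X_S$ is $K_{UU}^{-1}(K\bar X)_U$. So $e_i$ is a linear combination of the $(K\bar X)_u$ with $u\in U_1$. As $\mathrm{Cov}(K\bar X,X)=I$,

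$$\mathrm{Cov}(e_i,X_q)=0\qquad\text{for all }q\notin U_1. \tag{8}$$

By (5), $K\bar X=(I-B)^\top\Omega^{-1}(N+R)$. Its $u$-th entry involves only the districts that contain $u$ or a shadow child of $u$. Hence, for some constants $\alpha_k$,

$$e_i=\sum_{k\in I_1}\alpha_k(N_k+R_k),\qquad e_j=\sum_{k\in I_2}\alpha_k(N_k+R_k).$$

Let $\eta_a=\sum_{k\in I_a}\alpha_kN_k$, and let $W_a$ consist of $\eta_a$ and all $Z_{Q_k}$ with $k\in I_a$. By (5), $e_i$ is a function of $W_1$ and $e_j$ is a function of $W_2$. These vectors are jointly Gaussian, so it suffices to show that they are uncorrelated.

- The variables $\eta_1$ and $\eta_2$ involve disjoint sets of noise variables.
- Nodes $k\in I_1$ and $l\in I_2$ lie in different districts, so $\mathrm{AN}(P_k)\cap\mathrm{AN}(P_l)=\emptyset$. Thus $Z_{Q_k}$ and $Z_{Q_l}$ are independent.
- Let $l\in I_2$ and $q\in Q_l$. Then $q$ is a shadow parent of $l$, so $q\notin U_1$. Moreover, $X_q$ is a function of $N_{\mathrm{AN}(P_l)}$, so it is independent of each $R_k$ with $k\in I_1$. Now (8) gives $\mathrm{Cov}(\eta_1,\Pi X_q)=\mathrm{Cov}(\eta_1,X_q)=0$. By Lemma 1, $\eta_1$ is uncorrelated with $Z_{Q_l}$. The case of $\eta_2$ is symmetric.

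So $e_i$ and $e_j$ are independent.

Write $\hat C$ for sample covariance. The sample partial covariance is

$$\hat C(e_i,e_j)-\hat C(e_i,X_S)\hat C(X_S,X_S)^{-1}\hat C(X_S,e_j)=\frac1n\sum_{t=1}^ne_i^{(t)}e_j^{(t)}+O_p(1/n), \tag{9}$$

because both residuals are centered and uncorrelated with $X_S$. Independence gives $\mathrm{Var}(e_ie_j)=\mathrm{Var}(e_i)\mathrm{Var}(e_j)$. The central limit theorem and Slutsky's lemma now give $z_n\Rightarrow\mathcal N(0,1)$. ∎

### C.2. Part (ii)

For $\Sigma=\Sigma(\theta)$, let

$$c=\Sigma_{ij}-\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Sj},\qquad F=c\,\det\Sigma_{SS}.$$

Then $F$ is a minor of $\Sigma(\theta)$, and hence a polynomial on $\Theta$.

**Lemma 2.** *The polynomial $F$ is nonzero if and only if $\mathcal G^\flat$ has a connecting walk from $i$ to $j$ given $S$. In that case, its lowest total degree in the added coordinates is the least number of added edges on such a walk.*

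The first assertion is known (Spirtes et al., 1998), and Draisma et al. (2013) give cancellation-free expansions of general minors. We give a direct proof of the case needed here.

*Proof.* Rescaling the variables multiplies $F$ and each coordinate by positive factors, so we may take $\Omega_{kk}=1$ for all $k$.

Consider the linear model $Y=BY+E$ with $\mathrm{Cov}(E)=\Omega$. Let $B'$ be $B$ with its columns in $S$ set to zero, and put $Y'=(I-B')^{-1}E$. Then $Y-Y'=(I-B')^{-1}(B-B')Y$ is linear in $Y_S$, and $Y'_S$ is a unitriangular transform of $Y_S$. Thus deleting the directed edges out of $S$ does not change $c$.

Each entry of $\Sigma'=\mathrm{Cov}(Y')$ is a sum over collider-free walks in the reduced graph, each weighted by the product of its edge parameters. A nontrivial such walk can meet $S$ only at an endpoint, and only with an arrowhead. Write $\Sigma'_{SS}=I+H$ and expand

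$$c=\Sigma'_{ij}-\Sigma'_{iS}\sum_{m\ge0}(-H)^m\,\Sigma'_{Sj}.$$

This formal power series sums the weights of all connecting walks, with sign $(-1)^v$ for a walk that visits $S$ exactly $v$ times. The number $v$ is half the number of edge ends in $S$, so it is determined by the monomial. Hence no terms cancel, and both claims hold for the series $c$. They hold for $F$ as well, because $\det\Sigma_{SS}$ has constant term one. ∎

If $i$ and $j$ are not m-separated by $S$, Lemma 2 and Theorem 2(ii) give $\rho_{ij\cdot S}\neq0$ in a generic model. Consistency of $\hat\rho_{ij\cdot S}$ completes the proof. ∎

## Appendix D. Proof of Theorem 4

By Lemma 2, $F=F_\kappa+F_{>\kappa}$, where $F_\kappa\ne0$ is homogeneous of degree $\kappa$ in the added coordinates and the other terms have higher degree. The added coordinates are $O(\varepsilon^2)$ by (6) and (7), so $F=O(\varepsilon^{2\kappa})$. The partial correlation equals $F$ times a factor with a positive limit as $\varepsilon\to0$. This proves the upper bound.

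For polynomial $h$,

$$F=\varepsilon^{2\kappa}F_\kappa\big(\Lambda,D,\nu(\Lambda,D,h)\big)+O(\varepsilon^{2\kappa+1}).$$

The image of $\Phi_0$ in Appendix B.2 contains an open set. So once the degree bound includes the family $h^t$, the leading coefficient is a nonzero polynomial in $(\Lambda,D,h)$. It is therefore nonzero almost everywhere.

As $\varepsilon\to0$, the residuals converge in every $L^p$, $p<\infty$, to those of the linear Gaussian model on $\mathcal G$. These are independent by d-separation. Expansion (9) holds uniformly for small $\varepsilon$, and Lyapunov's theorem gives

$$\sqrt n\,\hat\rho_{ij\cdot S}=(\sqrt n\,\rho_{ij\cdot S}+\zeta_n)(1+o_p(1)),\qquad \zeta_n\Rightarrow\mathcal N(0,1).$$

Both statements about $z_n$ follow. ∎

## Appendix E. Proofs of Theorems 5 and 6

There are finitely many triples $(i,j,S)$. By Theorem 3, the vanishing partial correlations of a generic model are therefore exactly the m-separations of $\mathcal G^\flat$.

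**Theorem 5(i).** Replace each bidirected edge of $\mathcal G^\flat$ by a new hidden source that points to its two endpoints. On $V$, the resulting DAG has the m-separations of $\mathcal G^\flat$ and the ancestral relations of $\mathcal G$. Given the d-separations of a DAG among its observed variables, FCI returns only arrowheads and tails that are correct for that DAG (Spirtes et al., 2000; Zhang, 2008). ∎

**Theorem 5(ii).** Nonlinear nodes have parents. So in the nodewise case, two nonlinear nodes $k,l$ satisfy $k\leftrightarrow l$ exactly when $\mathrm{AN}(k)\cap\mathrm{AN}(l)\neq\emptyset$.

Suppose (4) fails for $l<k$. If $l\notin\mathrm{PA}_k$, then $l\leftrightarrow k$ joins two nodes that are nonadjacent in $\mathcal G$. Otherwise some $p\in\mathrm{PA}_l\setminus\mathrm{PA}_k$ gives an added edge $p\to k$ with the same property. No set m-separates adjacent nodes, so PC keeps a false edge.

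Suppose (4) holds. Then $Q_k\subseteq\mathrm{PA}_k$ for all $k$, so $B$ is supported on $\mathcal G$. Put $E=N+R$, fix $k$, and let $C=\{l<k:l\leftrightarrow k\}$. By (4) and (5), $E_C$ is an affine function of $X_{\mathrm{PA}_k}$.

If $l'<k$ and $l'\leftrightarrow l\in C$, then $\mathrm{AN}(l')$ meets $\mathrm{AN}(l)\subseteq\mathrm{AN}(k)$, so $l'\in C$. Thus $E_k$ and $E_C$ are both uncorrelated with every earlier error outside $C$. The residual of $E_k$ on $E_C$ is then uncorrelated with all earlier errors, and hence with $X_1,\dots,X_{k-1}$. This residual equals $X_k$ minus an affine function of $X_{\mathrm{PA}_k}$.

It follows that $\Sigma$ is the covariance matrix of a linear Gaussian model on $\mathcal G$, so every d-separation gives a zero partial correlation. Conversely, every zero is an m-separation in $\mathcal G^\flat$, and hence a d-separation in $\mathcal G$. PC therefore receives exactly the d-separations of $\mathcal G$. ∎

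**Theorem 6(i).** If $k\in\mathrm{AN}(\{i,j\}\cup S)$, the augmentation criterion uses the same undirected graph for $S$ and for $S\cup\{k\}$. Separation by $S$ then implies separation by $S\cup\{k\}$, contrary to the hypothesis.

**Theorem 6(ii).** The residual of $X_j$ on its parents is $N_j$, which is independent of $X_i$ and $X_{\mathrm{PA}_j}$. So $\rho_{ij\cdot\mathrm{PA}_j}=0$. The walk $i\to k\leftarrow j$ in the shadow is connecting given $\mathrm{PA}_j\cup\{k\}$, so the second partial correlation is nonzero.

**Theorem 6(iii).** Let $v_0,\dots,v_h$ be the path from the root to a node of depth $h$. Suppose its nonlinear nodes form at least two runs. Then there are $1\le s<t<h$ with $v_s$ nonlinear, $v_t$ linear and $v_{t+1}$ nonlinear. Part (ii), with $i=v_{s-1}$, orients $v_t\to v_{t+1}$. The absence of V-structures then orients every edge below $v_{t+1}$.

Exactly $1+h(h+1)/2$ of the $2^h$ labellings have at most one run, which gives the probability bound. For a chain, sum it over all depths:

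$$\sum_{h\ge1}(h^2+h+2)\,2^{-h-1}=\frac{6+2+2}{2}=5. \qquad ∎$$

## Appendix F. Proof of Theorem 7

**(i)** After clearing denominators, the identity is a polynomial equation in $\theta$. If it holds on $\Theta$, it holds in every model by Theorem 1. If it holds in every model, then by Theorem 2(i) it holds on an open set, and hence on $\Theta$.

**(ii)** If $i$ is linear, $N_i$ is the residual of $X_i$ on its parents, so (2) expresses $T_{ji}$ through $\Sigma$.

Suppose next that $i$ has no nonlinear child in $\mathrm{AN}(j)$. Then $i\notin Q_k$ for every $k\in\mathrm{AN}(j)$. The identity $T=I+TB$ gives

$$T_{ji}=\sum_cT_{jc}\,b_{ci},$$

where $c$ ranges over the linear children of $i$. Each $T_{jc}$ is determined by $\Sigma$, and each $b_{ci}$ is a regression coefficient.

Finally, let $i$ be nonlinear with a nonlinear child $k\in\mathrm{AN}(j)$. Let $J$ be the matrix whose only nonzero entry is $J_{ki}=1$, and define

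$$I-B'=(I-\tau J)(I-B),\qquad \Omega'=(I-\tau J)\,\Omega\,(I-\tau J)^\top .$$

This transformation leaves $\Sigma(\theta)$ unchanged. It preserves the support of $B$, because $\{i\}\cup Q_i\subseteq Q_k$ and $\mathrm{PA}_i\subseteq Q_i$. It preserves the support of $\Omega$, because $\emptyset\ne\mathrm{AN}(P_i)\subseteq\mathrm{AN}(P_k)$. It changes the effect to

$$T'_{ji}=T_{ji}+\tau T_{jk}.$$

Since $k\in\mathrm{AN}(j)$, the polynomial $T_{jk}$ is nonzero. Choose $\theta$ in the open set of Theorem 2(i) with $T_{jk}\neq0$. For small $\tau\ne0$, the pair $(B',\Omega')$ lies in the same open set. We obtain two models with the same covariance matrix and different values of $T_{ji}$. ∎
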